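# Loss of the community eigenvector in bounded-degree networks with an overlapping structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering is believed to fail once the eigenvalue that carries the communities sinks into the bulk of the spectrum. For networks with overlapping communities, this transition has been located only approximately, and only for the leading eigenvector. We determine it exactly, for all eigenvectors at once, in the bounded-degree overlapping stochastic block model. Above an explicit threshold, some eigenvector of the modularity matrix is correlated with the communities. Below it, none is. The transition is discontinuous, and an arbitrarily small overlap can destroy an eigenvalue that carries most of the signal. The main step is a theorem for general bounded-degree block models: away from macroscopic degeneracies, an eigenvalue buried in the band of any one degree class carries no signal, however rare that class is.

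## I. Introduction

Spectral clustering divides a network into communities by reading off a few eigenvectors of a matrix built from its edges. The method assumes that each node belongs to one community, whereas communities in real networks often overlap. Noguchi and Kawamoto [1] asked how much of the community signal survives an overlap. This paper answers that question rigorously for the bounded-degree model used in their experiments.

We write $A$ for the adjacency matrix of a graph with $N$ nodes and $m$ edges, $d$ for its degree vector, and $M=A-dd^{\top}/2m$ for its modularity matrix [2]. In the usual picture, the spectrum consists of a bulk and an isolated informative eigenvalue, and the detectability limit is the point where the two meet [3,4].

This picture leaves a question open. In a sparse graph with unequal degrees, the outer part of the bulk comes from extremely rare neighborhoods. An informative eigenvalue lying there is no longer the largest, but its eigenvector might survive and merely have to be found further down the spectrum. We prove that it does not survive. The signal spreads over an unbounded number of eigenvectors, each receiving a vanishing share.

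Earlier studies concern the ends of the spectrum. The replica calculations of Refs. [1,4,5] treat the leading eigenvector and close their equations with an effective medium approximation. Localization of leading eigenvectors is discussed in Refs. [4,6,7] and proved for sparse Erdős–Rényi graphs in Ref. [8]. Eigenvalues outside the bulk are analyzed for the Bethe Hessian in Ref. [9] and for block models with equal degrees in Ref. [10]. Inside the bulk, the closest results we know are those of Backhausz and Virág [11], for factors of i.i.d. on transitive graphs, and of Salez [12], for square-summable eigenvectors of random trees. Neither covers a community eigenvector, which is spread over a random irregular graph.

Our tool is the cavity recursion [13], used without approximation. We first show that a surviving eigenvector would force square-summable solutions on half-trees, a condition familiar from Simon and Wolff [14]. The cavity fields are then real. We prove that their law has a component with positive density, although the disorder takes only finitely many values. This step uses Li's Fourier decay theorem [15], which extends work of Bourgain and Dyatlov [16], and a size-biasing argument in the style of Ref. [17]. The resulting resonances are incompatible with a normalizable eigenvector.

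Section II defines the model. Section III states the results on the limiting tree, and Sec. IV derives the phase diagram for finite graphs. Section V summarizes. The proofs are in Appendices A–E.

## II. Overlapping stochastic block model

### A. Microcanonical overlapping SBM

The model of Ref. [1] has two community blocks $V_1,V_3$ and an overlapping block $V_2$, with $|V_1|:|V_2|:|V_3|=1:\alpha:1$. Nodes of $V_1\cup V_3$ have degree $c_1$, and nodes of $V_2$ have degree $c_2$. The numbers of edges between blocks are

$$
(e_{kl})=e_{11}\begin{pmatrix}1&\alpha&\epsilon\\ \alpha&\sigma\alpha^2&\alpha\\ \epsilon&\alpha&1\end{pmatrix},
\qquad c_1(2+\sigma\alpha)=c_2(1+\alpha+\epsilon), \tag{1}
$$

where internal edges are counted twice. Thus $\alpha$ is the size of the overlap, $\sigma$ is its density, and a small $\epsilon$ means strong communities.

We fix $c_1,c_2\ge3$, $\alpha,\sigma>0$ and $0<\epsilon<1$. For finite graphs the parameters are rational, and $N$ runs through the multiples of an integer $N_0$ for which the counts are realizable. Half-edges are paired uniformly subject to Eq. (1). Our results also hold for the uniform simple graph with these constraints.

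The planted vector $x$ equals $+1,0,-1$ on $V_1,V_2,V_3$. Let $\Pi_I$ be the spectral projection of $M$, or of $A$, onto a set $I$ of eigenvalues. We define

$$
\nu_N(I)=\frac{\|\Pi_Ix\|^2}{\|x\|^2},\qquad
Q_N=\max_{u}\frac{\langle u,x\rangle^2}{\|x\|^2}, \tag{2}
$$

where $u$ ranges over **all** unit eigenvectors. Reference [1] defines detectability by this correlation for the leading eigenvector. In $Q_N$, the eigenvector may be chosen with knowledge of the planted blocks.

### B. Limiting tree

We describe the local limit in a more general form. There are finitely many *classes* $j$, with degrees $c_j\ge3$. Let $\pi$ be a stochastic matrix with positive entries, and let $n$ be a probability vector such that $n_jc_j\pi_{jk}$ is symmetric.

The root $o$ of the random tree $\mathbf T$ has class $j$ with probability $n_j$, and then has $c_j$ children. Every other node of class $j$ has $c_j-1$ children. The classes of the children are independent with law $\pi_{j\cdot}$. The symbol $\mathbf T$ includes the classes.

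Each node also has a sign $\xi_v=\pm1$. Given $\mathbf T$, the sign $\xi_o$ is uniform, and the products $\xi_u\xi_v$ along the edges are independent of it and of each other. On an edge between classes $j$ and $k$, the product has mean $\theta_{jk}=\theta_{kj}\in(-1,1)$. We set $x_v=\omega_j\xi_v$ on class $j$, for some nonzero vector $\omega$.

This tree satisfies the mass transport principle [18]. In particular, a property that holds almost surely at the root holds almost surely at every node. For an edge $uv$, the *half-tree* $T_{u\setminus v}$ is the component of $u$, rooted at $u$, after the edge is deleted. We write $P_j$ for the law of a half-tree whose root has class $j$.

For the overlapping SBM, class 1 is $V_1\cup V_3$ and class 2 is $V_2$, whose nodes receive independent dummy signs. Then

$$
\pi_{11}=\frac{1+\epsilon}{1+\alpha+\epsilon},\qquad
\pi_{21}=\frac{2}{2+\sigma\alpha},\qquad
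\theta_{11}=\frac{1-\epsilon}{1+\epsilon},\qquad \omega=(1,0), \tag{3}
$$

and all other $\theta_{jk}$ vanish. The bimodal SBM of Refs. [1,4] is another instance, with constant $\theta$ and $\omega$.

## III. Cavity analysis

### A. Eigenvalues buried in the bulk

Let $W$ and $B$ be diagonal, with entries $w_j>0$ and $\beta_j\in\mathbb R$ on class $j$, and put

$$
H=W^{-1/2}(A-B)W^{-1/2}.
$$

Up to shifts and scalar factors, this family contains the adjacency matrix, the Bethe Hessian, and the ordinary, normalized and regularized Laplacians. We define two compactly supported probability measures by

$$
\int t^k\,d\mu=\mathbb E\,(H^k)_{oo},\qquad
\int t^k\,d\nu=\frac{\mathbb E[x_o\,(H^kx)_o]}{\mathbb E\,x_o^2}. \tag{4}
$$

The measure $\mu$ is the density of states, while $\nu$ describes how the planted vector is distributed over the spectrum. An informative eigenvector requires an atom of $\nu$.

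**Theorem 1.** *Consider any model of Sec. II B. Suppose that*

$$
|w_j\lambda+\beta_j|<2\sqrt{c_j-1}\quad\text{for at least one class } j.
$$

*If $\mu(\{\lambda\})=0$, then $\nu(\{\lambda\})=0$.*

The class $j$ may be arbitrarily rare, and the communities may be arbitrarily strong. The proof is in Appendices A and B.

For $H=A$, an atom of $\mu$ is an eigenvalue whose multiplicity is proportional to $N$, and there are at most finitely many such values [12, Theorem 1 and Corollary 4].

### B. Detectability limit of the overlapping SBM

We now take $H=A$ in the overlapping SBM and set $\kappa=\max(c_1,c_2)-1$. Theorem 1 covers the interval $(-2\sqrt\kappa,2\sqrt\kappa)$.

For $z\ge2\sqrt\kappa$ and a half-tree $T$ with root $u$, let $g^z(T)=\sum_{k\ge0}(A_T^k)_{uu}z^{-k-1}$. Define

$$
Y(z)=z-\sum_{i=1}^{c_1-2}g^z(T_i),
$$

where the $T_i$ are independent with law $\pi_{11}P_1+\pi_{12}P_2$. Let $J_n(z)$ be the $n\times n$ tridiagonal matrix with independent copies of $Y(z)$ on the diagonal and $-1$ next to it. Put

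$$
\gamma(z)=\lim_{n\to\infty}\Big(\mathbb E\frac1{\det J_n(z)}\Big)^{1/n},\qquad
\Gamma=\frac{1-\epsilon}{1+\alpha+\epsilon},\qquad
\Lambda(z)=(c_1-1)\,\Gamma\,\gamma(z). \tag{5}
$$

The detectability limit is $\Lambda=1$, where $\Lambda:=\Lambda(2\sqrt\kappa)$.

**Theorem 2.** *Let $c_1\ne c_2$. The limit in Eq. (5) exists, and the following hold.*

*(a) If $\Lambda<1$, then $\nu$ is carried by $(-2\sqrt\kappa,2\sqrt\kappa)$, and every atom of $\nu$ is an atom of $\mu$.*

*(b) If $\Lambda\ge1$, then $\Lambda(z)=1$ has a unique solution $\lambda_*\ge2\sqrt\kappa$. It is the top of the support of $\nu$, and $\nu(\{\lambda_*\})\ge q_0$. For fixed degrees, $q_0$ is a positive continuous function of $(\alpha,\epsilon)$ on the whole parameter region.*

*(c) If $c_2>c_1\ge7$, then $\mu$ has no atoms.*

Parts (a) and (b) are proved in Appendix C, and part (c) in Appendix D.

## IV. Accuracy of spectral clustering on the overlapping SBM

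### A. Detectability phase diagram

**Theorem 3.** *Let $c_2>c_1\ge7$, and consider either $M$ or $A$.*

*(a) If $\Lambda<1$, then $Q_N\to0$ in probability. More generally, for every sequence $\delta_N\to0$, the supremum of $\nu_N(I)$ over all intervals of length at most $\delta_N$ tends to zero in probability.*

*(b) If $\Lambda>1$, then $\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb P(Q_N<\delta)=0$.*

The proof is in Appendix E. Reference [1] locates the transition at the point where its order parameter reaches zero. By Theorem 2, the exact transition is discontinuous. The largest atom of $\nu$ stays bounded away from zero up to and including $\Lambda=1$, and there is no atom beyond that point.

The boundary can be bracketed explicitly. With $r(y)=(y+\sqrt{y^2-4})/2$, Appendix C gives

$$
\frac{(c_1-1)\Gamma}{r\big(2\sqrt\kappa-\frac{c_1-2}{2\sqrt\kappa}\big)}
\le\Lambda\le
\frac{(c_1-1)\Gamma}{r\big(2\sqrt\kappa-\frac{c_1-2}{\sqrt\kappa}\big)}. \tag{6}
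$$

For example, take $c_1=10$, $c_2=19$ and $\sigma=2$. Then $\Lambda>1$ for $\alpha\le0.08$, and $\Lambda<1$ for $\alpha\ge0.25$.

### B. Effects of the size of the overlap

Consider $c_1=10$, $c_2=16$ and $\sigma=2$, one of the parameter lines simulated in Ref. [1]. Equation (1) gives $\epsilon=(1+\alpha)/4$.

At $\alpha=0$ the graph is 10-regular and $\theta_{11}=3/5$. Let $g$ be the smaller root of $9g^2-zg+1=0$. Summing the Green function over spheres gives

$$
\int\frac{d\nu(t)}{z-t}=\frac{g\,(1+\theta_{11}g)}{(1-g^2)(1-9\theta_{11}g)}.
$$

This has a pole at $z=106/15$ with residue $35/44$. About 80% of the planted vector therefore sits at one point, well above the bulk edge 6.

For $0<\alpha<3$, however, we have $9\Gamma<5.4<r(22/\sqrt{15})$, so Eq. (6) gives $\Lambda<1$. **On this line, an overlap of any positive size leaves no informative eigenvector.**

The moments of $\nu$ are continuous in $\alpha$. For small $\alpha$, the signal thus remains near $106/15$, but the atom has become a narrow continuous peak.

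### C. Effects of the density of the overlap

For fixed $c_1$, $\alpha$ and $\epsilon$, increasing $\sigma$ increases $c_2$. This widens the interval covered by Theorem 1 and leaves the signal factor $\Gamma$ unchanged, whereas $\alpha$ enters $\Gamma$ directly. The two mechanisms proposed in Ref. [1] are therefore both visible in the exact criterion.

A dense enough overlap removes the detectable phase altogether. If $2\sqrt{c_2-1}\ge c_1+1$, then

$$
2\sqrt\kappa-\frac{c_1-2}{\sqrt\kappa}\ \ge\ c_1-1+\frac6{c_1+1}\ >\ c_1-1+\frac1{c_1-1}.
$$

Equation (6) then gives $\Lambda<1$ for every $\alpha$ and $\epsilon$.

## V. Summary

We determined the exact limit for the existence of an informative eigenvector in the microcanonical overlapping SBM. Beyond this limit, the signal is lost from every eigenvector, so searching deeper in the spectrum does not recover it. The loss is discontinuous, and it requires neither hubs nor a large overlap. Theorem 1 shows that the same mechanism operates in other bounded-degree block models and for the other standard matrices.

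The results concern the linear correlation in Eq. (2), and we make no claim about nonlinear functions of eigenvector entries. They also give no rate in $N$. The neighborhoods responsible for the effect are very rare, as in Lifshitz tails on the Bethe lattice [19]. We expect that this is why simulations of moderate size agree with the effective medium approximation.

## Appendix A: Derivation of Theorem 1

We write $T_y$ for the subtree below a node $y$ of a rooted tree. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $a_j$ be real numbers with $|a_j|<2\sqrt{c_j-1}$ for at least one $j$. Let $g$ be a real measurable function on half-trees such that, $P_j$-almost surely for every $j$,*

$$
g(T)\Big(a_j-\sum_y g(T_y)\Big)=1, \tag{A1}
$$

*where $y$ runs over the children of the root. Then, for every $j$ and every $t\in\mathbb R$,*

$$
\mathbb E_{P_j}\Big(t-\sum_y g(T_y)\Big)^{-2}=\infty .
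$$

Let $a(z)=zW+B$ and $a=a(\lambda)$, with diagonal entries $a_j$. A function of the rooted signed tree defines a function on its nodes by moving the root. By mass transport, $H$ acts in this way as a bounded self-adjoint operator $\mathbf H$ on the $L^2$ space of the rooted signed tree. The measure $\nu$ is the normalized spectral measure of $x$ for $\mathbf H$. Put

$$
\phi^z=W^{-1/2}(z-\mathbf H)^{-1}x,\qquad
f=\lim_{\eta\downarrow0}i\eta\,\phi^{\lambda+i\eta}=W^{-1/2}\mathbf 1_{\{\lambda\}}(\mathbf H)\,x,
$$

with convergence in $L^2$. The function $f$ is real, $\mathbb Ef(o)^2<\infty$, and $(a-A)f=0$ at every node. We suppose that $f\ne0$ and derive a contradiction.

### 1. Square-summable solutions

Given $\mathbf T$, let $\mathcal L$ be the closed linear span of the signs $\xi_v$ in the conditional $L^2$ space. Since $\mathbf 1_{\{\lambda\}}(\mathbf H)x$ is an $L^2$ limit of polynomials in $\mathbf H$ applied to $x$, almost surely $f(y)\in\mathcal L$ for every node $y$.

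For an oriented edge $(v,u)$ with sign correlation $\theta$, put

$$
\zeta_{vu}=\frac{\xi_u-\theta\xi_v}{\sqrt{1-\theta^2}},\qquad
\chi_{vu}(y)=\mathbb E[f(y)\,\zeta_{vu}\mid\mathbf T].
$$

Each $\chi_{vu}$ solves $(a-A)\chi_{vu}=0$ on the whole tree. The sign $\xi_o$ and the variables $\zeta_{vu}$ for edges pointing away from $o$ form an orthonormal basis of $\mathcal L$. The edge $(v,u)$ points away from $y$ exactly when $y\in T_{v\setminus u}$. Mass transport and Parseval's identity therefore give

$$
\mathbb E\sum_{u\sim o}\ \sum_{y\in T_{o\setminus u}}\chi_{ou}(y)^2
=\mathbb E\sum_{(v,u)\text{ away from }o}\chi_{vu}(o)^2
\le\mathbb Ef(o)^2<\infty. \tag{A2}
$$

If the left side were zero, then $f(y)=k(y)\xi_y$ at every node, with $k$ determined by $\mathbf T$. The signs are linearly independent, so $(a-A)f=0$ would force $k=0$. Hence the left side is positive.

Call a half-tree $T$ with root $u$ *solvable* if there is a nonzero $\chi\in\ell^2(T)$ for which $(a-A_T)\chi$ is a multiple of $\delta_u$. Restricting $\chi_{ou}$ to $T_{o\setminus u}$ shows that solvable half-trees have positive probability.

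### 2. Real cavity fields

Because $\mu(\{\lambda\})=0$, the operator $a-A$ almost surely has trivial kernel in $\ell^2(\mathbf T)$.

The same is true on half-trees. Otherwise, with positive probability, the subtrees of two children of $o$ would both carry kernel vectors. Some nontrivial combination of these has values summing to zero at the two children. Its extension by zero is a kernel vector on $\mathbf T$, which is impossible.

On a solvable half-tree we may thus normalize $(a-A_T)\chi=\delta_u$. This determines $\chi$, and we define $g(T)=\chi(u)$. For each child $y$ of $u$,

$$
(a-A_{T_y})\,\chi|_{T_y}=g(T)\,\delta_y .
$$

If $g(T)=0$, then $\chi$ vanishes on every $T_y$ and hence everywhere, a contradiction. So $g(T)\neq0$, every $T_y$ is solvable, and $\chi(y)=g(T)g(T_y)$. The equation at $u$ is now Eq. (A1).

The probabilities $r_j=P_j(\text{solvable})$ consequently satisfy

$$
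r_j\le\Big(\sum_k\pi_{jk}r_k\Big)^{c_j-1}.
$$

Their maximum is positive and $c_j-1\ge2$, so the maximum equals 1. Positivity of $\pi$ then gives $r_j=1$ for every $j$. Thus Lemma 4 applies to $g$.

### 3. Cavity form of the eigenfunction

For $\operatorname{Im}z>0$, let $g^z(T)=\langle\delta_u,(a(z)-A_T)^{-1}\delta_u\rangle$. When $z=\lambda+i\eta$,

$$
(a(z)-A_T)^{-1}\delta_u=\chi-i\eta\,(a(z)-A_T)^{-1}W\chi .
$$

The last term tends to zero by the spectral theorem, since the kernel is trivial. Hence $g^{\lambda+i\eta}(T)\to g(T)$ almost surely.

Condition on the class $j$ of $o$, and let $u$ be one of its children. On $T_u$ we have

$$
(a(z)-A_{T_u})\phi^z=W^{1/2}x+\phi^z(o)\,\delta_u .
$$

For large $|z|$, the Neumann series converges on bounded functions. It shows that

$$
\phi^z(u)-g^z(T_u)\,\phi^z(o) \tag{A3}
$$

depends only on $T_u$ and its signs. Expression (A3) is an analytic $L^2$-valued function on the upper half-plane, and the variables depending only on $T_u$ and its signs form a closed subspace. The property therefore holds on the whole upper half-plane.

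Multiply (A3) by $i\eta$ and let $\eta\downarrow0$. We find that

$$
h_u:=f(u)-g(T_u)f(o)
$$

depends only on $T_u$ and its signs. The eigenvalue equation at $o$ becomes

$$
\Big(a_j-\sum_{u\sim o}g(T_u)\Big)f(o)=\sum_{u\sim o}h_u. \tag{A4}
$$

### 4. Resonances

Given $\mathbf T$ and $\xi_o$, the variables $h_u$ are independent. Each lies in $\mathcal L$, so it is odd under a global sign flip. Hence $\xi_uh_u$ is independent of $(\xi_o,\xi_u)$ given $\mathbf T$.

Let $\vartheta=\max|\theta_{jk}|<1$ and $s_u=\mathbb E[h_u^2\mid\mathbf T]$, which depends only on $T_u$. The independence just noted gives

$$
\operatorname{Var}(h_u\mid\mathbf T,\xi_o)\ge(1-\vartheta^2)s_u .
$$

By Eq. (A4), for each child $u$,

$$
\Big(a_j-\sum_{v\sim o}g(T_v)\Big)^2\,\mathbb E[f(o)^2\mid\mathbf T]\ \ge\ (1-\vartheta^2)\,s_u .
$$

Fix $T_u$ and average over the other $c_j-1$ subtrees. Lemma 4, with $t=a_j-g(T_u)$, shows that $\mathbb E[f(o)^2\mid T_u]=\infty$ unless $s_u=0$. Therefore every $h_u$ vanishes.

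It follows from Eq. (A4) that $a_j=\sum_ug(T_u)$ whenever $f(o)\ne0$. On this event, take the value 1 at $o$ and the normalized solution $\chi$ on each $T_u$. This is a nonzero kernel vector of $a-A$ in $\ell^2(\mathbf T)$, contradicting $\mu(\{\lambda\})=0$. ∎

## Appendix B: Real solutions of the cavity equation

We prove Lemma 4. Let $m_j$ be the law of $g$ under $P_j$, and put $\bar m_j=\sum_k\pi_{jk}m_k$ and $m=\sum_km_k$. Each $\bar m_j$ lies between two positive multiples of $m$. We use the following result.

**Fourier decay** ([15], Theorem 1.5). *Let $\tau$ be a compactly supported probability measure on $\mathrm{SL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $\rho$ be its unique stationary probability measure on $\mathbb P^1=\mathbb R\cup\{\infty\}$. There is $\delta>0$ with the following property. If $\varphi,\psi$ are smooth real functions on $\mathbb P^1$, with $|\psi|\le1$ and $\varphi'\ne0$ on the support of $\psi$, then $|\int e^{ik\varphi}\psi\,d\rho|\le k^{-\delta}$ for all large $k$.*

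### 1. The support of $m$ is the whole line

Choose $j$ with $|a_j|<2\sqrt K$, where $K=c_j-1$. The Möbius map $R(t)=1/(a_j-Kt)$ is elliptic, so it is conjugate to a nontrivial rotation of $\mathbb P^1$.

Let $\Sigma$ be the closure of $\operatorname{supp}m$ in $\mathbb P^1$. By Eq. (A1),

$$
R\Big(\frac{t_1+\dots+t_K}{K}\Big)\in\Sigma\qquad\text{for all }t_1,\dots,t_K\in\operatorname{supp}m. \tag{B1}
$$

In particular, $R\Sigma\subset\Sigma$. The inverse of a rotation is a limit of its positive powers, so also $R^{-1}\Sigma\subset\Sigma$.

Equation (B1) now shows that $\operatorname{supp}m$ is closed under averages of $K\ge2$ points. It is therefore an interval. No proper closed arc or single point is invariant under a nontrivial rotation, so $\operatorname{supp}m=\mathbb R$.

### 2. A component with Fourier decay

Let $\Delta=\max_jc_j$, and choose $L$ with $\bar m_j([-L,L])^\Delta\ge3/4$ for all $j$. Call a downward path $v_0,\dots,v_n$ *good* if, for each $i<n$, every child $y\neq v_{i+1}$ of $v_i$ has $|g(T_y)|\le L$. The expected number of good steps from class $j$ to class $k$ is

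$$
U_{jk}=(c_j-1)\,\pi_{jk}\,\bar m_j([-L,L])^{c_j-2}.
$$

The matrix $U$ has positive entries and row sums at least $3/2$. We can therefore fix $\ell$ with $q:=(U^\ell)_{11}>1$.

Under $P_1$, let $Z_n$ count the good paths of length $n\ell$ from the root whose nodes at depths $\ell,2\ell,\dots,n\ell$ have class 1. Then $\mathbb EZ_n=q^n$.

To bound the second moment, group pairs of paths by the block of $\ell$ steps in which they separate, and discard the restrictions on siblings in that block. The remaining restrictions concern disjoint subtrees, so

$$
\mathbb EZ_n^2\le q^n+\Delta^{2\ell}\sum_{i<n}q^i\,q^{2(n-i-1)}\le C^2q^{2n}. \tag{B2}
$$

Along a path, Eq. (A1) reads $g(T_{v_i})=F(y_i)\,g(T_{v_{i+1}})$, where

$$
F(y)=\begin{pmatrix}0&1\\-1&y\end{pmatrix}
$$

acts by $t\mapsto1/(y-t)$. Here $y_i$ is the entry of $a$ at $v_i$ minus the sum of $g$ over the siblings of $v_{i+1}$.

Let $\tau$ be the law of $F(y_0)\cdots F(y_{\ell-1})$ obtained by summing over the paths counted by $Z_1$, taking the expectation, and dividing by $q$. It has compact support. Independence of disjoint subtrees, Eq. (B2) and the Cauchy–Schwarz inequality give, for every Borel set $I$,

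$$
(\tau^{*n}*m_1)(I)=q^{-n}\,\mathbb E\big[Z_n\mathbf 1\{g(T)\in I\}\big]\le C\,m_1(I)^{1/2}.
$$

Let $\rho$ be a weak limit point on $\mathbb P^1$ of the Cesàro averages of these measures. It is $\tau$-stationary. It obeys the same bound on open sets, and hence on Borel sets by outer regularity. Thus $\rho\ll m_1$.

Next we check Zariski density. Consider paths lying entirely in class 1. Since $c_1\ge3$ and $m$ has full support, $\operatorname{supp}\tau$ contains $F(y_0)\cdots F(y_{\ell-1})$ for all $y_i$ in some interval. Varying the first or the last factor shows that the generated group contains

$$
F(y)F(y')^{-1}=\begin{pmatrix}1&0\\y-y'&1\end{pmatrix},\qquad
F(y')^{-1}F(y)=\begin{pmatrix}1&y'-y\\0&1\end{pmatrix}
$$

for all $y,y'$ in that interval. These matrices generate $\mathrm{SL}_2(\mathbb R)$.

Apply the Fourier decay theorem with a cutoff $\psi\ge0$ that is compactly supported in $\mathbb R$ and has $\int\psi\,d\rho>0$, and with $\varphi(t)=t$ near its support. We obtain a nonzero, compactly supported measure $\rho'=\psi\rho\ll m$ with

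$$
|\widehat{\rho'}(k)|\le C(1+|k|)^{-\delta}. \tag{B3}
$$

### 3. A component with a density

Suppose that a nonzero, compactly supported positive measure $\rho_0\ll m$ belongs to the Sobolev space $H^s(\mathbb R)$. By Eq. (B3), the measure $\rho_0*\rho'^{\,*(c_1-2)}$ belongs to $H^{s+\delta}$. It is absolutely continuous with respect to $\bar m_1^{*(c_1-1)}$, so by Eq. (A1) it has no atom at $a_1$.

Multiply it by a smooth nonnegative cutoff supported away from $a_1$, keeping positive mass, and push it forward by $t\mapsto1/(a_1-t)$. Both operations preserve the Sobolev regularity of compactly supported distributions. By Eq. (A1), the result is again absolutely continuous with respect to $m$. We have thus gained $\delta$ derivatives.

Starting from $\rho'\in H^{-1}$, finitely many such steps produce a measure with an $L^2$ density. Hence $\bar m_1\ge k_0(t)\,dt$ for some nonzero integrable $k_0\ge0$.

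### 4. Positivity of the density

Let $I$ have positive finite Lebesgue measure. The function $y\mapsto\int_Ik_0(t-y)\,dt$ is continuous and not identically zero, and $\bar m_1^{*(c_1-2)}$ has full support. Hence $\bar m_1^{*(c_1-1)}(I)>0$.

By Eq. (A1), Lebesgue measure is therefore absolutely continuous with respect to $m_1$, and so with respect to every $\bar m_j$. We may thus write $\bar m_j\ge k_1(t)\,dt$ with $0<k_1\le1$ almost everywhere.

The convolution $k_1*k_1$ is bounded, continuous and everywhere positive. Since $c_j-1\ge2$, the law $\bar m_j^{*(c_j-1)}$ dominates a measure with a continuous, everywhere positive density. The function $y\mapsto(t-y)^{-2}$ is not integrable against such a measure, for any $t$. ∎

## Appendix C: Derivation of the detectability limit

Here $c_1\ne c_2$, so $\kappa\ge3$. Throughout, $z\ge2\sqrt\kappa$. Identities at $z=2\sqrt\kappa$ follow from those at larger $z$ by monotone convergence.

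### 1. Properties of $\gamma$

Comparison with the $\kappa$-ary tree gives $1/z\le g^z\le1/\sqrt\kappa$. Therefore $Y(z)\ge\sqrt\kappa+1/\sqrt\kappa>2$, and $J_n$ is positive definite. The map $t\mapsto1/(Y-t)$ preserves $[0,1/\sqrt\kappa]$, so the first and last diagonal entries of $J_n^{-1}$ lie in that interval.

Splitting $J_{n+n'}$ into independent diagonal blocks $J$ and $J'$ gives

$$
\det J_{n+n'}=\det J\,\det J'\,\big(1-(J^{-1})_{nn}(J'^{-1})_{11}\big).
$$

The last factor lies in $[1/2,1]$. Thus $b_n=\mathbb E[1/\det J_n]$ satisfies $b_nb_{n'}\le b_{n+n'}\le2b_nb_{n'}$. By Fekete's lemma, $\gamma$ exists and

$$
\tfrac12\gamma^n\le b_n\le\gamma^n. \tag{C1}
$$

The determinant increases with each diagonal entry, and it grows at rate $r(y)$ when all entries equal $y$. The bounds on $g^z$ therefore give Eq. (6).

For $z'>z$ we have $J_n(z')\ge J_n(z)+(z'-z)I$, and the eigenvalues of $J_n(z)$ are at most $z+2$. Hence

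$$
\gamma(z')\le\gamma(z)\,\frac{z+2}{z'+2},
$$

so $\gamma$ decreases strictly to zero.

We also need a bound in the other direction that holds up to the band edge. Put $D_j=\mathbb E_{P_j}[g^z-g^{z'}]$. The cavity recursion $1/g^z(T)=z-\sum_yg^z(T_y)$ and the bound $g^zg^{z'}\le1/\kappa$ give

$$
D_j\le\frac{z'-z}{\kappa}+\frac{c_j-1}{\kappa}\sum_k\pi_{jk}D_k .
$$

The matrix on the right is positive and substochastic. One of its row sums is less than 1, because $c_1\neq c_2$, so its spectral radius is less than 1. Consequently

$$
\mathbb E[Y(z')-Y(z)]\le C_0(z'-z),
$$

where $C_0$ is independent of $z,z'$ and continuous in $(\alpha,\epsilon)$.

As a function of one diagonal entry $Y$, the determinant is proportional to $Y-t$, where $t\in[0,2/\sqrt\kappa]$ depends on the other entries. Since $1\le Y(z)-t\le z$,

$$
\mathbb E\frac1{Y(z')-t}\ge\big(1-C_0z(z'-z)\big)\,\mathbb E\frac1{Y(z)-t}.
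$$

Replacing the entries one at a time gives

$$
\gamma(z')\ge\big(1-C_0z(z'-z)\big)\,\gamma(z). \tag{C2}
$$

In particular, $\gamma$ is continuous.

### 2. Proof of Theorem 2(a) and (b)

The covariance $\mathbb E[x_ox_y\mid\mathbf T]$ equals $\theta_{11}^{\,n-1}$ if the path from $o$ to $y$ consists of $n$ nodes, all of class 1. Otherwise it vanishes. All moments of $\nu$ are thus nonnegative, and we may rearrange

$$
S(z):=\sum_{k\ge0}z^{-k-1}\int t^k\,d\nu
=\mathbb E\Big[\sum_yG^z_{oy}\,\mathbb E[x_ox_y\mid\mathbf T]\ \Big|\ o\text{ has class }1\Big],
$$

where $G^z=\sum_kA^kz^{-k-1}$ entrywise.

Taking the Schur complement onto the path gives $G^z_{oy}=1/\det\tilde J_n$. Here $\tilde J_n$ is obtained from $J_n$ by subtracting one additional $g^z$ at each end. Each subtraction multiplies the determinant by a factor in $[1/2,1]$.

For $n\ge2$, the expected number of class-1 paths with $n$ nodes is $c_1(c_1-1)^{n-2}\pi_{11}^{n-1}$. Since $\theta_{11}\pi_{11}=\Gamma$, Eq. (C1) yields

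$$
\frac{\gamma(z)}2\sum_{n\ge0}\Lambda(z)^n\ \le\ S(z)\ \le\ 6\gamma(z)\sum_{n\ge0}\Lambda(z)^n. \tag{C3}
$$

If $S(z)<\infty$, then $z^{-2k}\int t^{2k}d\nu\to0$, so $\nu$ is carried by $(-z,z)$. When $\Lambda<1$, this applies at $z=2\sqrt\kappa$, and Theorem 1 proves (a).

When $\Lambda\ge1$, continuity and strict monotonicity give the unique solution $\lambda_*$. For $z>\lambda_*$ the series converges. Hence $\nu$ is supported in $[-\lambda_*,\lambda_*]$, and $S$ is its Stieltjes transform. By Eqs. (C2) and (C3),

$$
\nu(\{\lambda_*\})=\lim_{z\downarrow\lambda_*}(z-\lambda_*)S(z)\ \ge\ \frac{\gamma(\lambda_*)}{2C_0\lambda_*}>0 .
$$

It follows that $\lambda_*\le\kappa+1$, the maximum degree. Also $\gamma(\lambda_*)\ge1/(c_1-1)$. This proves (b), with $q_0=1/[2C_0(c_1-1)(\kappa+1)]$. ∎

## Appendix D: Absence of macroscopic degeneracies

We prove Theorem 2(c). Fix $\lambda$. Let $\mathcal S$ be the set of nodes at which some $\ell^2$ eigenvector of $\mathbf T$ with eigenvalue $\lambda$ is nonzero, and let $\partial\mathcal S$ be its outer boundary. Salez [12, Theorem 2] proves that, for any unimodular random tree, the components of $\mathcal S$ are finite and

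$$
\mu(\{\lambda\})=\mathbb E\frac{\mathbf 1\{o\in\mathcal S\}}{|\mathcal C(o)|}-\mathbb P(o\in\partial\mathcal S), \tag{D1}
$$

where $\mathcal C(o)$ is the component of $o$. We have written the first two terms of his formula, the density of nodes minus the density of edges, as the density of components.

Say that $u$ *pins* its neighbor $v$ if $T_{u\setminus v}$ has an $\ell^2$ eigenvector for $\lambda$ that is nonzero at $u$. We use two facts.

1. If $u$ pins $v$, then every $\ell^2$ eigenvector for $\lambda$ of $\mathbf T$, or of a half-tree containing $v$ and $T_{u\setminus v}$, vanishes at $v$. This follows by pairing its eigenvalue equation with the pinning vector.

2. A node $v$ lies in $\partial\mathcal S$ exactly when at least two neighbors pin it, and then all its neighbors in $\mathcal S$ pin it. Indeed, an eigenvector that vanishes at $v$ restricts to the adjacent half-trees, and its values around $v$ sum to zero. Conversely, two pinning vectors combine into an eigenvector of $\mathbf T$.

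Let $X$ be the number of neighbors that pin $o$, and let $L=\sum_{u\text{ pins }o}1/d_u$. A finite component $\mathcal C$ has

$$
2+\sum_{u\in\mathcal C}(d_u-2)\ \ge\ \max_{u\in\mathcal C}d_u
$$

outgoing edges. If an edge leaving from $u$ has weight $1/d_u$, their total weight is at least 1. Mass transport and Eq. (D1) give

$$
\mu(\{\lambda\})\le\mathbb E\big[(L-1)\mathbf 1\{X\ge2\}\big]. \tag{D2}
$$

If $o$ has class 1, then $L\le1$, because $c_1$ is the smaller degree.

For class 2, let $t_j$ be the $P_j$-probability that a half-tree pins its parent, and let $p_j=\sum_k\pi_{jk}t_k$. The first fact gives $t_j\le(1-p_j)^{c_j-1}$. Hence $s=\pi_{jj}t_j$ satisfies $s\le(1-s)^6$, which implies $\pi_{jj}t_j<0.23$ for both classes.

Given that $o$ has class 2, $X$ is binomial with parameters $c_2$ and $p_2$, and we may assume $p_2>0$. Revealing neighbors until the second pinning one is found shows that $\mathbb E[X\mid X\ge2]\le2+c_2p_2$. Given $X$, each pinning neighbor has mean weight

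$$
\frac1{p_2}\Big(\frac{\pi_{21}t_1}{c_1}+\frac{\pi_{22}t_2}{c_2}\Big)\le\frac1{c_1}.
$$

Equations (1) and (3) give $c_2\pi_{21}/c_1=2/(1+\alpha+\epsilon)\le2\pi_{11}$. Therefore

$$
\mathbb E[L\mid X\ge2]\le\frac2{c_1}+2\pi_{11}t_1+\pi_{22}t_2<\frac27+0.69<1 .
$$

The right side of Eq. (D2) is thus nonpositive, and $\mu(\{\lambda\})=0$. ∎

## Appendix E: Passage to finite graphs

### 1. Convergence of $\nu_N$

Take a family of disjoint pairs of half-edges. Suppose it has $r_{kl}$ pairs between blocks $k$ and $l$ and uses $s_k$ half-edges of block $k$. The probability that all these pairs occur is

$$
\frac{\prod_{k<l}(e_{kl})_{r_{kl}}\ \prod_k2^{r_{kk}}(e_{kk}/2)_{r_{kk}}}{\prod_k(c_k|V_k|)_{s_k}}, \tag{E1}
$$

where $(\cdot)_r$ is the falling factorial and $c_3=c_1$.

From Eq. (E1), the standard moment calculations for configuration models [20] give local convergence in probability to the tree of Sec. II B. They also give Poisson limits for the numbers of loops and double edges. The graph is therefore simple with probability bounded away from zero, and conditioning on this event preserves Theorem 3.

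For $A$, each moment of $\nu_N$ is an average of a bounded local function, so it converges to the corresponding moment of $\nu$. For $M$, every additional term in the expansion of $N^{-1}x^\top M^kx$ is a bounded multiple of some $N^{-1}x^\top A^id$. This tends to $\mathbb E[x_o(A^id)_o]$, which is zero by sign symmetry. In both cases, $\nu_N\to\nu$ weakly in probability.

If $\Lambda<1$, then $\nu$ has no atoms by Theorem 2(a) and (c). The distribution functions then converge uniformly to a uniformly continuous limit. This proves Theorem 3(a).

### 2. Number of eigenvalues outside the bulk

For Theorem 3(b), we use the polynomial method of Ref. [21]. Let $p$ be a polynomial of degree $q\ge1$ with $|p|\le1$ on $[-\kappa-1,\kappa+1]$.

Group the closed walks contributing to $N^{-1}\mathbb E\operatorname{Tr}p(A)$ by the connected multigraph they trace. By Eq. (E1), a multigraph with $v$ nodes and $e\le q$ edges contributes a rational function of $y=1/N$ that contains the factor $y^{e-v+1}$. Over a common denominator, for $N\ge Cq$,

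$$
\frac1N\mathbb E\operatorname{Tr}p(A)=\frac{P(y)}{D(y)},\qquad
D(y)=\prod_{k=1}^3\prod_{i<2q}\Big(1-\frac{iy}{h_k}\Big).
$$

Here the $h_k=c_k|V_k|/N$ are constants, $\deg P\le9q$, and $P(0)=\int p\,d\mu$.

Take $C_1$ large and $I=[0,1/(C_1q^2)]$. On $I$ we have $1/2\le D\le1$ and $|D'|\le Cq^2$. Every point of $I$ is within $N_0|I|^2$ of an admissible point $1/N\in I$, and $|P|\le1$ at such points. Markov's inequality for polynomials gives

$$
\sup_I|P'|\le162\,q^2|I|^{-1}\sup_I|P| .
$$

For $C_1\ge324N_0$, these facts imply $\sup_I|P|\le2$, and then $|(P/D)'|\le Cq^4$ on $I$. Hence

$$
\Big|\mathbb E\operatorname{Tr}p(A)-N\int p\,d\mu\Big|\le Cq^4. \tag{E2}
$$

For $N<C_1q^2$ this bound is trivial, so it holds for all admissible $N$.

A tree of maximum degree $\kappa+1$ has norm at most $2\sqrt\kappa$, so $\mu$ is supported in $[-2\sqrt\kappa,2\sqrt\kappa]$. Take a smooth nonnegative function that vanishes on this interval and equals 1 above $2\sqrt\kappa+\delta$. Its Chebyshev coefficients on $[-\kappa-1,\kappa+1]$ decay faster than any power, so we may sum Eq. (E2) over its expansion. The expected number of eigenvalues of $A$ above $2\sqrt\kappa+\delta$ is therefore bounded in $N$. The same holds for $M$, since $M\le A$.

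If $\Lambda>1$, then $\lambda_*>2\sqrt\kappa+\delta$ for some $\delta>0$. With probability tending to one, the eigenvectors above that level carry $\nu_N$-mass at least $q_0/2$. One of them carries at least this mass divided by their number, and that number has bounded expectation. This proves Theorem 3(b). ∎
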